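# Privacy Forces Partitions: A Converse for Distance-Sensitive Set Representations in Normed Spaces and Spaces of Bounded Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive set representation encodes $k$ points so that queries within distance $r$ of them are accepted and queries farther than $R=cr$ are rejected. Cesaretti showed that good partitions of the ambient space yield differentially private representations, and asked whether other constructions can do better. We prove a converse. Call a space *representable at cost* $s\ge1$ if, **for every** $k$, it has a representation with per-query error $1/10$ that is either $(s,1/10)$-differentially private or at most $sk$ bits long. The representation is otherwise arbitrary.

If a $d$-dimensional normed space is representable at cost $s$ with factor $c$, then its separation modulus, which measures the quality of its best random partitions, is $O(cs\log^{5/2}(2d))$. For $c\ge2$, a random partition attains the same factor $c$ with pure privacy parameter and bits per key both $O(s^2\log^5(2d))$. At any sufficiently large constant cost, the best approximation factor of every norm is therefore its separation modulus, up to a polylogarithmic factor.

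A metric space of bounded geometry is representable at bounded cost for all radii $r$, with $R$ depending on $r$, if and only if it has Yu's Property A. Otherwise the cost is $\Omega(r)$, however large $R$ is.

Both results come from a spectral lower bound valid in every metric. That bound also gives $s\ge d/(21c^2)-7$ in every norm, which proves Cesaretti's $\ell_\infty$ conjecture for sufficiently large sets and domains.

**Keywords:** differential privacy, distance-sensitive filters, random partitions, separation modulus, Property A, threshold rank.

## 1 Introduction

A Bloom filter answers membership queries with constant error using a constant number of bits per key, and membership can also be released with a constant privacy parameter [27]. Neither constant depends on the size of the set. A *distance-sensitive* representation [19, 15] must accept every query close to a stored point. In which metric spaces can this still be done at a constant price per key?

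Cesaretti [10] gave a sufficient condition. Partition the space publicly into cells of small diameter, and store the occupied cells in a private membership structure. If a query ball meets at most $\kappa$ cells (the *straddle number*), then the privacy parameter and the bits per key are $O(\log 2\kappa)$ at constant error, for sets of every size. The main question left in [10] is whether this geometric price is inherent, or is only paid by constructions that use partitions.

We answer this question for normed spaces and for spaces of bounded geometry. The straddle number itself can be beaten by choosing the partition at random. But once the cost is required to be independent of $k$, *every* representation implies a good random partition, within the losses stated below. This holds for private representations of unlimited size and also for small representations with no privacy.

### 1.1 Why a converse is not routine

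A general representation has no cells to extract. It may use overlapping hash tables, linear measurements with added noise, or an encoding adapted to the data. Packing arguments do not apply directly, since a per-query guarantee allows each release to be wrong on a tenth of the space.

Nor can the obstruction be found on small sets. A single point of Euclidean space has an $O(1)$-bit representation with $c=2$ in every dimension [20], although random partitions need $c=\Omega(\sqrt d)$ [11]. A converse must use the interaction among many stored points.

### 1.2 Our approach: counting large eigenvalues

Take a reversible random step of length at most $r$, with transition operator $T$, and store a random sample from its stationary distribution. Let $f$ be the acceptance function of the release. Soundness makes $Tf$ small on average, while completeness makes it large at the stored points.

Split $Tf$ according to the eigenvalues of $T$. If only a few eigenvalues are large, their part of $Tf$ lies in a fixed space of low dimension and cannot fit the sample. The other part is appreciable only on a set of tiny measure. The release then identifies a tiny set containing half of the data, which neither a private nor a short release can do.

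So a cheap representation forces every such operator to have many large eigenvalues. We turn these eigenvalues into partitions by local cuts in bounded geometry, and by volume estimates in normed spaces.

### 1.3 What is new

1. We prove a spectral lower bound that covers approximate privacy and space together, at constant two-sided error, in any metric (Section 3).
2. We characterize Property A by set representations, and show that it separates bounded cost from cost linear in the radius (Section 4).
3. We determine the best approximation factor at constant cost in every normed space, up to a polylogarithmic factor (Section 5).

The passage from eigenvalues to cuts follows [4], and the passage from volumes to Gaussian noise follows [12]. We include proofs of the forms we need.

### 1.4 Results

Write $\mathsf{SEP}(X)$ for the separation modulus (Definition 2.3). In Table 1 the space is assumed representable at cost $s$ with radii $r$ and $R=cr$. As always, the error is $1/10$ and the cost must hold for every $k$.

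| Space | Consequence | Reference |
|---|---|---|
| countable, at most $V$ points per $R$-ball | random partition of width $O(\frac rs\log 2V)$ that splits each pair within $\Omega(r/s)$ with probability at most $1/20$ | Theorem 4.1 |
| bounded geometry, without Property A | $s=\Omega(r)$, whatever $R$ is | Theorem 4.3 |
| any $d$-dimensional norm | $\mathsf{SEP}(X)=O(cs\log^{5/2}(2d))$ | Theorem 5.1 |
| any $d$-dimensional norm, $c\ge2$ | partition scheme with the same $c$ and cost $O(s^2\log^5(2d))$ | Theorem 5.1 |
| norm with enough symmetries | $\mathsf{SEP}(X)=O(cs)$, using [9] | Proposition 5.6 |
| any $d$-dimensional norm | $s\ge d/(21c^2)-7$ | Theorem 5.7 |

*Table 1: What an arbitrary representation implies.*

In the other direction, Property A gives constant cost at every radius, and every norm has constant cost at $c=21\,\mathsf{SEP}(X)$. For example, the best factor at sufficiently large constant cost in $\ell_p^d$ is $\Theta(d^{\max\{1/2,1/p\}})$. The shifted grids of [10] give $O(d^{1+1/p})$.

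### 1.5 Related work

**Filters and sketches.** Space lower bounds are known for Hamming filters without false negatives [15], for Euclidean sketches that report a nearest neighbor [18], and for a single point of $\ell_\infty^d$, where $\Omega(d/c^2)$ bits are needed [5]. The closest result in spirit is that of Andoni, Krauthgamer and Razenshteyn [2]: short sketches for pairs of points force an embedding of the norm. For sets of unbounded size we obtain a partition instead.

**Expansion and near neighbors.** Panigrahy, Talwar and Wieder [26] derive cell-probe lower bounds from expansion, using random data and noisy queries as we do. Andoni et al. [3] turn spectral inequalities into data-dependent partitions. Our decoder may read the entire release.

**Partitions of normed spaces.** The separation modulus was determined for $\ell_p^d$ in [11, 23] and for unitarily invariant norms in [16]. Naor [23] bounds it below by a volume ratio. Lemma 5.2 shows that a volumetric obstruction of this kind binds all representations. Volume and discrepancy also govern the private release of linear queries [24]; our queries are not linear.

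**Coarse geometry.** Yu [31] introduced Property A in work on the coarse Baum–Connes conjecture. Its descriptions by cuts and random partitions are developed in [30, 29, 13]. Ozawa [25] proved that covers whose multiplicity is subexponential in the radius imply Property A. For bounded geometry, Theorem 4.3 extends this from covers to arbitrary representations.

### 1.6 Organization

Section 2 gives the definitions and two building blocks. Section 3 proves the spectral bound, and Sections 4 and 5 apply it. Section 6 discusses optimality. The building blocks are proved in Appendix A.

## 2 Preliminaries

Let $(U,\operatorname{dist})$ be a metric space with closed balls $B(q,R)$. The letter $C$ denotes universal constants that may change from line to line. Logarithms are natural, and encoders and decoders are assumed jointly measurable.

### 2.1 Representations and their cost

A randomized map $\mathcal M$ on sets is $(\varepsilon,\delta)$-*differentially private* if
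$$\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$$
for every event $E$ and all $S,S'$ that differ by adding or removing a point. Privacy is *pure* if $\delta=0$.

**Definition 2.1 (Representation).** Let $0<r\le R$. An $(r,R)$-*representation of $k$-sets* has public coins $\omega$ independent of the data, a randomized encoder producing a release $\Pi$ from $(S,\omega)$, and a decoder reading $(\omega,\Pi,q)$. For every fixed $S\subseteq U$ with $|S|\le k$ and every fixed $q\in U$, the decoder accepts

- with probability at least $9/10$ if $\operatorname{dist}(q,S)\le r$;
- with probability at most $1/10$ if $\operatorname{dist}(q,S)>R$.

This is the non-oblivious guarantee of [10], the weakest considered there. Our lower bounds therefore apply to the stronger guarantees too.

**Definition 2.2 (Cost).** Let $s\ge1$. The space $U$ is $(r,R,s)$-*representable* if for every $k$ it has an $(r,R)$-representation of $k$-sets satisfying at least one of the following:

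- the map $S\mapsto(\omega,\Pi)$ is $(s,1/10)$-differentially private;
- $\Pi$ takes at most $2^{sk}$ values.

### 2.2 Random partitions

The *width* of a partition is the supremum of the diameters of its cells. All our partitions have countably many cells.

**Definition 2.3 (Separation).** An $(r,D,\gamma)$-*partition* is a random partition of width at most $D$ that separates each pair at distance at most $r$ with probability at most $\gamma$. The *separation modulus* $\mathsf{SEP}(U)$ is the infimum of those $\sigma$ such that, for every $D>0$, some random partition of width at most $D$ separates each pair $x,y$ with probability at most $\sigma\operatorname{dist}(x,y)/D$.

**Definition 2.4 (Partition scheme).** An $(r,R)$-*partition scheme with $\kappa\ge1$ probes* is a public random partition $\mathcal C$, together with public random probe sets $\mathcal P(q)\subseteq\mathcal C$, such that for every $q$:

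1. if $\operatorname{dist}(x,q)\le r$, the cell of $x$ belongs to $\mathcal P(q)$ with probability at least $19/20$;
2. every cell of $\mathcal P(q)$ lies in $B(q,R)$;
3. $\mathbb E|\mathcal P(q)|\le\kappa$.

An $(r,R,1/20)$-partition gives a one-probe scheme, in which $q$ probes its own cell.

### 2.3 Two building blocks

The first is a randomized form of the reduction of [10].

**Lemma 2.5 (From partitions to representations).** *An $(r,R)$-partition scheme with $\kappa$ probes gives, for every $k$, an $(r,R)$-representation that has pure privacy parameter $\log(100\kappa)$ and uses $O(k\log 2\kappa)$ bits.*

Fix a universal constant $s_0$ that bounds both the privacy parameter and the bits per key when $\kappa=1$.

The second is correlated sampling by exponential clocks; see [22]. Suppose each $x\in U$ has a probability density $\xi_x$ with respect to a measure $\nu$ on $U$. We use two cases:

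- $U$ is countable, $\nu$ is counting measure, and each $\xi_x$ has finite support;
- $U=\mathbb R^d$, $\nu$ is Lebesgue measure, and $\xi_x=\xi(\cdot-x)$ for a continuous, compactly supported $\xi$.

Draw a Poisson process of points $(z,\tau)$ with intensity $\nu\otimes d\tau$ on $U\times(0,\infty)$. The *winner* of $x$ is the point minimizing $\tau/\xi_x(z)$, with ties broken by a fixed enumeration. Points of $U$ with the same winner form a cell.

**Lemma 2.6 (Clocks).** *For the winner $(z,\tau)$ of $x$, the point $z$ has density $\xi_x$ and $\tau/\xi_x(z)$ is a standard exponential variable. Two points $x,y$ have different winners with probability at most $\|\xi_x-\xi_y\|_1$.*

## 3 The Spectral Lower Bound

**Definition 3.1 (Step).** An $r$-*step* is a pair $(x,y)$ of random points of $U$ such that $(x,y)$ and $(y,x)$ have the same law and $\Pr[\operatorname{dist}(x,y)>r]\le1/100$. Let $\mu$ be the law of $x$, and put $Tf(x)=\mathbb E[f(y)\mid x]$. We require the self-adjoint contraction $T$ to have an orthonormal eigenbasis in $L^2(\mu)$. For $0<\theta\le1$, the *threshold rank* $N(\theta)$ is the number of eigenvalues with $|\lambda|\ge\theta$, counted with multiplicity.

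**Theorem 3.2 (Spectral bound).** *Take an $r$-step with $\mu(B(q,R))\le\beta$ for $\mu$-almost every $q$. Suppose $N=N(\theta)$ is finite and $\beta N\le10^{-6}$. Put $k=625N$. Then, for any $(r,R)$-representation of $k$-sets:*

*(a) if it is $(\varepsilon,1/10)$-differentially private, then $\varepsilon\ge2\log(1/\theta)-6$;*

*(b) if its release takes at most $2^{bk}$ values, then $b\ge\log(1/\theta)-5$.*

*Proof.* Both claims are trivial unless $\theta<1/10$, so assume this. Draw $x_1,\dots,x_k$ independently from $\mu$ and let $S=\{x_1,\dots,x_k\}$. Write $Z=(\omega,\Pi)$, and let $f_Z(q)\in[0,1]$ be the probability that the decoder accepts $q$ given $Z$.

*Step 1 (utility).* A query obtained by one step from $x_i$ is within $r$ of $S$ with probability at least $0.99$. An independent query from $\mu$ is within $R$ of $S$ with probability at most $k\beta\le0.01$. Given the sample, both queries are independent of the coins of the representation. Hence
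$$\mathbb E\,Tf_Z(x_i)\ge0.89,\qquad \mathbb E\int f_Z\,d\mu\le0.11. \tag{1}$$

*Step 2 (splitting).* Let $\phi_1,\dots,\phi_N$ be real orthonormal eigenfunctions whose eigenvalues satisfy $|\lambda_j|\ge\theta$. Set
$$g_Z=\sum_{j\le N}\lambda_j\langle f_Z,\phi_j\rangle\phi_j,\qquad e_Z=Tf_Z-g_Z,\qquad A_Z=\{|e_Z|>0.1\}.$$
Then $\|e_Z\|_2\le\theta$, so $\mu(A_Z)\le100\theta^2$ for every value of $Z$.

Write $\bar g$ for $g$ clipped to $[0,1]$. Since $Tf_Z$ takes values in $[0,1]$, we have $|Tf_Z-\bar g_Z|\le|e_Z|$. Therefore
$$\int\bar g_Z\,d\mu\le\int f_Z\,d\mu+\theta,\qquad Tf_Z\le\bar g_Z+0.1+\mathbf 1_{A_Z}. \tag{2}$$

*Step 3 (the first part cannot fit the sample).* The function $g_Z$ belongs to the fixed class $\mathcal G=\{\sum_ja_j\phi_j:\sum_ja_j^2\le1\}$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [21, Chapter 4], followed by Cauchy–Schwarz, give
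$$\mathbb E\sup_{g\in\mathcal G}\Big(\frac1k\sum_i\bar g(x_i)-\int\bar g\,d\mu\Big)\le\frac2k\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(x_i)\le2\sqrt{N/k}=0.08 .$$
Put $p_i=\Pr[x_i\in A_Z]$. Combining this bound with (1) and (2),
$$\frac1k\sum_ip_i\ge0.89-(0.11+0.1+0.08)-0.1=\frac12. \tag{3}$$

*Step 4 (privacy).* Let $Z_i$ be a fresh output on the set $\{x_j:j\ne i\}$. This set equals $S$ or is a neighbor of it, and $Z_i$ is independent of $x_i$. For a fixed sample, apply privacy to the event $\{z:x_i\in A_z\}$, and then average over the sample:
$$p_i\le e^\varepsilon\Pr[x_i\in A_{Z_i}]+0.1\le100e^\varepsilon\theta^2+0.1 .$$
With (3) this gives $e^\varepsilon\ge1/(250\theta^2)$, which implies (a).

*Step 5 (space).* We use a standard information bound, as in [6]. The event $x_i\in A_Z$ has probability $p_i$ under the joint law of $(x_i,Z)$, and at most $100\theta^2$ under the product of the marginals. By data processing,
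$$I(x_i;Z)\ge p_i\log\frac1{100\theta^2}-\log2 .$$
The $x_i$ and $\omega$ are independent, so $\sum_iI(x_i;Z)\le I(x_1,\dots,x_k;\Pi\mid\omega)\le bk\log2$. With (3) this gives $b\log2\ge\log(1/\theta)-\log20$, which implies (b). ∎

Taking $\theta=e^{-(s+6)}$ rules out both alternatives of Definition 2.2. Since $s+6\le7s$, we obtain the form used below.

**Corollary 3.3.** *If $U$ is $(r,R,s)$-representable, then every $r$-step, with $\beta>0$ as above, satisfies*
$$N(e^{-7s})\ge N(e^{-(s+6)})>10^{-6}/\beta .$$

## 4 Spaces of Bounded Geometry

### 4.1 Extracting a partition

**Theorem 4.1 (Representations give partitions).** *Let $U$ be countable and $(r,R,s)$-representable, with at most $V$ points in each ball of radius $R$. For every $\gamma\in(0,1)$, $U$ has an $(r',D,\gamma)$-partition with*
$$r'=\frac{\gamma^2r}{848\,s},\qquad D\le\frac{Cr}{s\gamma}\log\frac{2V}\gamma .$$

Fix the parameters
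$$t=\lceil847s/\gamma^2\rceil,\quad\zeta=\sqrt{7s/t},\quad\rho=(V/\zeta)^{1/\zeta},\quad n=\lceil\zeta^{-2}\log(10^6V\rho)\rceil,\quad D=2nr/t .$$
Then $\gamma/12\le\zeta\le\gamma/11$ and $r/t\ge r'$, and $D$ satisfies the stated bound. An *edge* is an unordered pair of distinct points at distance at most $r/t$. Each point lies in at most $V$ edges. Edge weights are extended by zero to all other pairs.

We first find one cell, by the trace argument of Arora, Barak and Steurer [4].

**Lemma 4.2 (One cell).** *Let $H\subseteq U$ be finite and nonempty, with edge weights $w_{xy}\ge0$. Let $\pi:H\to(0,\infty)$ satisfy $\sum_{y\in H}w_{xy}\le\pi(x)$ and $\max\pi\le\rho\min\pi$. Then some nonempty $A\subseteq H$ of diameter at most $D$ has $w(A,H\setminus A)\le4\zeta\,\pi(A)$.*

*Proof.* Define a Markov chain on $H$ by $M(x,y)=w_{xy}/(2\pi(x))$ for $y\ne x$, with the remaining mass on the diagonal. It is lazy and reversible, so $0\preceq M\preceq I$ on $L^2(\pi)$.

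The chain $M^t$, started from $\pi/\pi(H)$, is an $r$-step with $\beta=V\rho/|H|$. By Corollary 3.3, $M$ has more than $|H|/(10^6V\rho)$ eigenvalues that are at least $e^{-\zeta^2}$. Hence $\operatorname{tr}M^{2n}\ge|H|e^{-3n\zeta^2}$, and some $x_0$ has $M^{2n}(x_0,x_0)\ge e^{-3n\zeta^2}$.

Let $u_j=M^j\mathbf 1_{x_0}/\sqrt{\pi(x_0)}$. Then $\|u_0\|^2=1$ and $\|u_n\|^2=M^{2n}(x_0,x_0)$. So for some $j<n$ the function $u=u_j$ satisfies
$$\langle u,Mu\rangle\ge\|Mu\|^2\ge e^{-3\zeta^2}\|u\|^2 .$$
Summing over edges,
$$\sum w_{xy}(u(x)-u(y))^2=2\langle u,(I-M)u\rangle\le6\zeta^2\|u\|^2,\qquad\sum w_{xy}(u(x)+u(y))^2\le2\|u\|^2 .$$
By Cauchy–Schwarz, $\sum w_{xy}|u(x)^2-u(y)^2|\le4\zeta\|u\|^2$. For the level sets $A_\tau=\{u^2>\tau\}$ this reads
$$\int_0^\infty w(A_\tau,H\setminus A_\tau)\,d\tau\le4\zeta\int_0^\infty\pi(A_\tau)\,d\tau .$$
Some nonempty $A_\tau$ therefore has the required boundary. It lies in the support of $u$, which is contained in $B(x_0,nr/t)$. ∎

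*Proof of Theorem 4.1.* The use of weights and duality here follows the treatment of weighted hyperfiniteness in [29, 13]. Let $F\subseteq U$ be finite, with nonnegative edge weights of total $W$. We find a partition of $F$ of width at most $D$ that cuts weight at most $\gamma W$. Put $\pi(x)=\sum_{y\in F}w_{xy}$, so that $\pi(F)=2W$. Points with $\pi(x)=0$ become singletons.

*Step 1 (grouping comparable weights).* Call an edge $xy$ with $\pi(y)\le\pi(x)$ *steep* if $\pi(y)<\zeta\pi(x)/V$. Its weight is then less than $\zeta\pi(x)/V$, so steep edges weigh at most $\zeta\pi(F)=2\zeta W$ in total.

Along any other edge of positive weight, $\log\pi$ changes by at most $\log(V/\zeta)=\zeta\log\rho$. Group the points by the position of $\log\pi$ in a randomly shifted grid of spacing $\log\rho$. Some shift cuts non-steep weight at most $\zeta W$. Within each group, $\pi$ varies by a factor of at most $\rho$.

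*Step 2 (removing cells).* In each group, apply Lemma 4.2, remove the cell it provides, and repeat with the same $\pi$. This cuts weight at most $4\zeta\pi(F)=8\zeta W$. The total weight cut is at most $11\zeta W\le\gamma W$.

*Step 3 (duality).* The weights were arbitrary. By the minimax theorem, some distribution on partitions of $F$ of width at most $D$ cuts each edge with probability at most $\gamma$.

Finally, exhaust $U$ by finite sets and extend these partitions by singletons. Equivalence relations of width at most $D$ form a compact subset of $\{0,1\}^{U\times U}$. A weak limit point of the distributions is the required random partition. ∎

### 4.2 Property A

A metric space has *bounded geometry* if $\sup_x|B(x,R)|<\infty$ for every $R$. Connected graphs of bounded degree are examples. Such a space has *Property A* [31, 17] if for all $r,\gamma>0$ there are $D$ and probability measures $\xi_x$ supported in $B(x,D)$ such that $\|\xi_x-\xi_y\|_1\le\gamma$ whenever $\operatorname{dist}(x,y)\le r$.

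**Theorem 4.3 (Dichotomy).** *For a metric space $U$ of bounded geometry, the following are equivalent.*

*(i) $U$ has Property A.*

*(ii) For every $r$ there is an $R$ such that $U$ has a one-probe $(r,R)$-partition scheme.*

*(iii) For every $r$ there is an $R$ such that, for every $k$, $U$ has an $(r,R)$-representation of $k$-sets with pure privacy parameter $s_0$ and at most $s_0k$ bits.*

*(iv) The infimum of $s/r$, over all triples for which $U$ is $(r,R,s)$-representable, is zero.*

*Proof.* Lemma 2.6 with $\gamma=1/20$ shows that (i) implies (ii). Lemma 2.5 shows that (ii) implies (iii). Letting $r\to\infty$ shows that (iii) implies (iv).

Assume (iv), and fix $r_0>0$ and $\gamma\in(0,1)$. Choose a triple with $\gamma^2r/(848s)\ge r_0$ and apply Theorem 4.1. Let $\xi_x$ be the expectation of the uniform measure on the cell of $x$, which is finite. Then $\xi_x$ is supported in $B(x,D)$, and $\|\xi_x-\xi_y\|_1\le2\gamma$ whenever $\operatorname{dist}(x,y)\le r_0$. This proves (i). ∎

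In a graph of bounded degree, the partition into singletons has cost $O(r)$ for $r\ge1$. With $R$ unrestricted, the optimal cost in such a graph is therefore either $O(1)$ or $\Theta(r)$ as $r\to\infty$. No intermediate growth occurs, and privacy and space always fall on the same side.

**Remark 4.4 (Deterministic partitions are weaker).** Having partitions of finite width at all radii, with uniformly bounded straddle number, is equivalent to having finite asymptotic dimension [8]. The group $\mathbb Z\wr\mathbb Z$ contains every $\mathbb Z^n$, so its asymptotic dimension is infinite. It is amenable, so it has Property A. Its cost is thus bounded although its straddle numbers are not.

### 4.3 An example: graphs of large girth

The constant in Theorem 3.2(a) is sharp, as the next example shows.

**Proposition 4.5.** *Let $\Delta\ge3$ and $1\le r\le R$ be integers, and put $n=\lceil(R+1)\log\Delta\rceil+7$. Let $U$ be a finite connected $\Delta$-regular graph of girth greater than $2nr$. For some $k$, every $(\varepsilon,1/10)$-differentially private $(r,R)$-representation of $k$-sets has*
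$$\varepsilon\ge r\log(\Delta-1)-2\log(r+1)-8 .$$

*Proof.* Let $T$ move to a uniform vertex at distance exactly $r$. On the $\Delta$-regular tree this operator has norm at most $\lambda=(r+1)(\Delta-1)^{-r/2}$ [14]. The claim is trivial if $e\lambda>1$, so assume otherwise.

Closed walks shorter than the girth lift to closed walks in the tree, so $\operatorname{tr}T^{2n}\le|U|\lambda^{2n}$ and $N(e\lambda)\le|U|e^{-2n}$. With $\beta=\Delta^{R+1}/|U|$ we get $\beta N(e\lambda)\le e^{-14}<10^{-6}$. Apply Theorem 3.2(a). ∎

Singleton cells attain $\varepsilon=r\log(\Delta-1)+O(1)$ with $R=r$. On these graphs, allowing approximation saves only $O(\log 2r)$ in the privacy parameter.

## 5 Normed Spaces

Let $X=(\mathbb R^d,\|\cdot\|)$ have unit ball $K$. By scaling, take $r=1$ and $R=c$.

**Theorem 5.1 (Representations give partitions).** *Suppose $X$ is $(1,c,s)$-representable. Then:*

*(a) $\mathsf{SEP}(X)\le Ccs\log^{5/2}(2d)$.*

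*(b) If $c\ge2$, then $X$ has a $(1,c)$-partition scheme with $\log\kappa\le Cs^2\log^5(2d)$.*

The proof passes from a representation to volumes, from volumes to Gaussian noise, and from noise to cells.

### 5.1 Step 1: large volumes

For linearly independent $v=(v_1,\dots,v_n)$ in $K$, with $1\le n\le d$, define
$$K_v=\Big\{a\in\mathbb R^n:\Big\|\sum_ia_iv_i\Big\|\le1\Big\},\qquad\Phi(X)=\sup_{n,v}\operatorname{vol}(K_v)^{-1/n}.$$
This is Banaszczyk's volumetric lower bound for balancing unit vectors of $X$; see [12].

**Lemma 5.2.** *If $X$ is $(1,c,s)$-representable, then $\Phi(X)\le Ccs$.*

*Proof.* Fix $v$. We need a step that is short in the $\ell_1$ norm of the coefficients and still has small threshold rank. Put $p=7s/n$ and $h=1/(2800s)$. Let $W_i=h(\Gamma_i-\Gamma_i')$, where the $\Gamma_i,\Gamma_i'$ are independent gamma variables of shape $p$ and scale $1$. Then
$$\mathbb E\sum_i|W_i|\le2hnp=\frac1{200},\qquad\mathbb Ee^{2\pi\mathrm i mW_i}=\big(1+(2\pi hm)^2\big)^{-p}.$$

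Let $a$ be uniform in $[0,1)^n$ and let $a'=a+W\bmod1$. Put $x=\sum a_iv_i$ and $y=\sum a_i'v_i$. Some coordinate wraps around with probability at most $1/200$, and $\sum|W_i|>1$ with probability at most $1/200$. If neither happens, $\|x-y\|\le1$. Since $W$ is symmetric, $(x,y)$ is a $1$-step. We may take $\beta=c^n\operatorname{vol}(K_v)$.

The transition operator is a convolution on the torus. Its eigenvalues are $\lambda_m=\prod_i(1+(2\pi hm_i)^2)^{-p}$ for $m\in\mathbb Z^n$. Thus
$$N(e^{-7s})\le e^{7s/p}\sum_m\lambda_m^{1/p}=e^n\Big(\sum_{j\in\mathbb Z}\frac1{1+(2\pi hj)^2}\Big)^n\le e^n\Big(1+\frac1{2h}\Big)^n\le(4000s)^n .$$
Corollary 3.3 gives $(4000cs)^n\operatorname{vol}(K_v)>10^{-6}$. Take $n$-th roots. ∎

### 5.2 Step 2: Gaussian noise

Let $g$ be a standard Gaussian vector and $h_A(y)=\sup_{x\in A}\langle x,y\rangle$. We use three classical facts; for the first two see [28].

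- *Pisier's inequality.* If $\psi:\mathbb R^d\to K$ is measurable and $w=\mathbb E[\psi(g)g^{\mathsf T}]$, then $(\mathbb E\|wg\|^2)^{1/2}\le C\log(2d)$.
- *Urysohn's inequality.* A convex body $A\subset\mathbb R^n$ satisfies $n\operatorname{vol}(A)^{1/n}\le C\,\mathbb Eh_A(g)$.
- *Random determinants.* If $y_1,\dots,y_n\in\mathbb R^n$ are independent with $\mathbb Ey_iy_i^{\mathsf T}=I$, then $\mathbb E\det(y_1,\dots,y_n)^2=n!$.

The next lemma is a form of the factorization theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [12], and its proof follows their method.

**Lemma 5.3.** *There is a random positive definite matrix $\Sigma$, taking finitely many values, such that each value satisfies $\mathbb E_g\|\Sigma^{1/2}g\|^2\le1$, and*
$$\mathbb E_\Sigma\,v^{\mathsf T}\Sigma^{-1}v\le\Lambda^2\|v\|^2\quad\text{for all }v,\qquad\text{where }\Lambda=C\,\Phi(X)\log^{5/2}(2d).$$

*Proof.* Write $\Phi=\Phi(X)$ and $L=\log(2d)$. Let $\mathcal B$ be the convex hull of $\{vv^{\mathsf T}:v\in K\}$, which is compact. By the minimax theorem, it suffices to find for each $B\in\mathcal B$ one matrix $\Sigma$ with $\mathbb E\|\Sigma^{1/2}g\|^2\le1$ and $\operatorname{tr}(\Sigma^{-1}B)\le C\Phi^2L^5$.

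Averaging $B$ with a positive definite member of $\mathcal B$ costs a factor $2$, so assume $B$ is positive definite. After a linear change of coordinates, $B=\mathbb Evv^{\mathsf T}=I$ for a random $v\in K$.

The function $\ell(u)=(\mathbb E\|ug\|^2)^{1/2}$ is a norm on matrices. Minimize $\operatorname{tr}((uu^{\mathsf T})^{-1})$ over invertible $u$ with $\ell(u)\le1$, and call the minimum $Q$. It is attained, because the objective tends to infinity near singular matrices. We must show $Q\le C\Phi^2L^5$.

Replacing the minimizer by $(uu^{\mathsf T})^{1/2}$ and rotating coordinates, we may assume $u=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $0<\sigma_1\le\dots\le\sigma_d$. The derivative of the objective in direction $z$ is $-2\operatorname{tr}(u^{-3}z)$. Optimality in the directions $w-u$ with $\ell(w)\le1$ therefore gives
$$\operatorname{tr}(u^{-3}w)\le Q\,\ell(w)\quad\text{for all }w .$$
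Choose $\psi(g)\in K$ to maximize $\langle\psi(g),u^{-3}g\rangle$, and let $w=\mathbb E[\psi(g)g^{\mathsf T}]$. By Pisier's inequality,
$$\mathbb Eh_K(u^{-3}g)=\operatorname{tr}(u^{-3}w)\le CQL. \tag{4}$$

Let $P$ project onto the first $n$ coordinates. By the determinant identity, there are $v_1,\dots,v_n\in K$ with $|\det(Pv_1,\dots,Pv_n)|\ge\sqrt{n!}$. The body $PK$ contains the image of $K_v$ under this matrix, so $\operatorname{vol}(PK)\ge\sqrt{n!}\,\Phi^{-n}$.

Since $u^{-6}\succeq\sigma_n^{-6}P$, the vector $u^{-3}g$ is distributed as $\sigma_n^{-3}Pg$ plus an independent centered Gaussian. Jensen's and Urysohn's inequalities give
$$\mathbb Eh_K(u^{-3}g)\ge\sigma_n^{-3}\,\mathbb Eh_K(Pg)\ge\frac{n^{3/2}}{C\Phi\sigma_n^3}. \tag{5}$$
By (4) and (5), $\sigma_n^{-2}\le(C\Phi QL)^{2/3}/n$. Summing over $n$ yields $Q\le C(\Phi QL)^{2/3}L$, that is, $Q\le C\Phi^2L^5$. ∎

### 5.3 Step 3: cells from noise

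Part (b) below is a version of Poisson matching [22].

**Lemma 5.4.** *Let $\varphi$ be drawn from a finite family of positive continuous probability densities on $\mathbb R^d$, each satisfying $\int\|z\|\varphi(z)\,dz\le D/4$.*

*(a) Some random partition of width at most $D$ separates each pair $x,x+v$ with probability at most $2\,\mathbb E\|\varphi(\cdot-v)-\varphi\|_1+4\|v\|/D$.*

*(b) Suppose $\mathbb E\int\varphi(z)\big|\log\frac{\varphi(z)}{\varphi(z-v)}\big|\,dz\le J$ for all $v\in K$. Then there is a $(1,1+D)$-partition scheme with $\log\kappa=40(1+J)$.*

*Proof.* Draw $\varphi$ publicly. Let $\chi(z)=\max\{0,1-2\|z\|/D\}$, so that $\int\varphi\chi\ge1/2$. Put $\xi=\varphi\chi/\int\varphi\chi$. Then $\xi\le2\varphi$, and $\xi$ is supported in $(D/2)K$. The partition given by Lemma 2.6 thus has width at most $D$.

Since $\chi$ is bounded by $1$ and is $(2/D)$-Lipschitz,
$$\|\xi(\cdot-v)-\xi\|_1\le2\|\varphi(\cdot-v)-\varphi\|_1+4\|v\|/D .$$
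This proves (a).

For (b), let $q$ probe the cells of all Poisson points $(z,\tau)$ with
$$\|z-q\|\le1+D/2\qquad\text{and}\qquad\tau\le\kappa\,\varphi(z-q).$$
These cells lie in $B(q,1+D)$, and their expected number is at most $\kappa$.

Suppose $v=q-x\in K$. The winner of $x$ has the form $(x+Y,E\xi(Y))$, where $Y$ has density $\xi$ and $E$ is standard exponential. It always meets the first condition. For the second,
$$\log\frac{E\xi(Y)}{\varphi(Y-v)}\le2E+\Big|\log\frac{\varphi(Y)}{\varphi(Y-v)}\Big| .$$
The right side has mean at most $2+2J$, because $\xi\le2\varphi$. By Markov's inequality it exceeds $\log\kappa$ with probability at most $1/20$. ∎

### 5.4 The guarantee

*Proof of Theorem 5.1.* Take $\Sigma$ from Lemma 5.3. By Lemma 5.2, $\Lambda\le Ccs\log^{5/2}(2d)$. Let $\varphi$ be the centered Gaussian density with covariance $(D/4)^2\Sigma$, and put $a=(4/D)(v^{\mathsf T}\Sigma^{-1}v)^{1/2}$.

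Then $\|\varphi(\cdot-v)-\varphi\|_1\le a$. Under $\varphi$, the logarithm of the likelihood ratio is normal with mean $a^2/2$ and variance $a^2$, so its mean absolute value is at most $1+a^2$. Also $\mathbb Ea^2\le16\Lambda^2\|v\|^2/D^2$.

Lemma 5.4(a) now gives $\mathsf{SEP}(X)\le8\Lambda+4$, proving (a). Lemma 5.4(b), with $D=c-1\ge c/2$ and $J=1+64\Lambda^2/c^2$, proves (b). ∎

The space $X$ has *enough symmetries* if only scalar maps commute with all its linear isometries. Examples include $\ell_p^d$ and the Schatten classes. For these spaces, a recent preprint of Brazitikos can replace Step 2. Deducing partitions from an estimate of this kind follows Naor [23].

**Fact 5.5 ([9, Theorem 5.3]).** *If the uniform measure on a convex body is centered and has covariance $I$, then the body supports a smooth probability density $\xi$ with $\int(\partial_v\xi)^2/\xi\le C\|v\|_2^2$ for all $v$.*

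**Proposition 5.6.** *If $X$ has enough symmetries and is $(1,c,s)$-representable, then $\mathsf{SEP}(X)\le Ccs$.*

*Proof.* Choose coordinates in which the uniform measure on $K$ has covariance $I$. Gaussians maximize entropy for a given covariance, so $\operatorname{vol}(K)\le(2\pi e)^{d/2}$.

All linear isometries are now orthogonal. They preserve the minimum-volume ellipsoid containing $K$, so this ellipsoid is a Euclidean ball, of radius $\varrho$ say. John's theorem gives a random $v\in K$ with $\mathbb Evv^{\mathsf T}=(\varrho^2/d)I$. By the determinant identity, some $d$ vectors of $K$ have determinant at least $(\varrho/\sqrt e)^d$ in absolute value. Hence $\varrho\le C\Phi(X)\le Ccs$.

By Cauchy–Schwarz, the density of Fact 5.5 satisfies $\|\xi(\cdot-v)-\xi\|_1\le C\|v\|_2\le C\varrho\|v\|$. Lemma 2.6 and dilation give $\mathsf{SEP}(X)\le C\varrho$. ∎

### 5.5 A bound in terms of the dimension

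**Theorem 5.7.** *If a $d$-dimensional normed space is $(1,c,s)$-representable, then $s\ge d/(21c^2)-7$. The same holds for the subset $[0,m]^d$ once $m$ is large enough in terms of the norm and $c$.*

*Proof.* We may assume $d>21c^2$. Put $\theta=\exp(1-d/(21c^2))$ and $p=e^3c^2$. Let $W$ be uniform in $K$, and let $F(\eta)=\mathbb Ee^{2\pi\mathrm i\langle\eta,W\rangle}$.

The sharp Hausdorff–Young inequality [7] states that $\|\hat f\|_p\le(p'^{1/p'}p^{-1/p})^{d/2}\|f\|_{p'}$ for $p\ge2$ and $p'=p/(p-1)$. Apply it to $f=\mathbf 1_K/\operatorname{vol}(K)$. Since $p'^{\,p/p'}\le e$,
$$\int|F|^p\le\frac{(e/p)^{d/2}}{\operatorname{vol}(K)}=\frac1{(ec)^d\operatorname{vol}(K)} .$$
The set $\Omega=\{|F|\ge\theta\}$ is compact, and by Markov's inequality
$$\operatorname{vol}(\Omega)\operatorname{vol}(cK)\le\theta^{-p}e^{-d}\le e^{-20}.$$

Let $x$ be uniform in $[0,m)^d$ and let $y=x+W\bmod m$. For large $m$ this is a $1$-step, with $\beta=\operatorname{vol}(cK)/m^d$. Its eigenvalues are the values of $F$ on $m^{-1}\mathbb Z^d$. Compactness of $\Omega$ gives $N(\theta)\le(\operatorname{vol}(\Omega)+o(1))m^d$.

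So $\beta N(\theta)<10^{-6}$ for large $m$. Corollary 3.3 then forces $e^{-(s+6)}<\theta$, which proves the claim. ∎

For $\ell_\infty$ and constant $c$, this gives $\varepsilon=\Omega(d)$. That is Conjecture 7.3 of [10], for sufficiently large $m$ and $k$. Any constant error below $1/2$ reduces to error $1/10$ by majority vote, provided $\delta$ is a sufficiently small constant.

**Corollary 5.8 (The best factor at constant cost).** *Fix $s\ge s_0$, and let $c^*(X)$ be the infimum of the $c\ge1$ for which $X$ is $(1,c,s)$-representable. Then*
$$\frac{\mathsf{SEP}(X)}{Cs\log^{5/2}(2d)}\le c^*(X)\le21\,\mathsf{SEP}(X).$$
*The upper bound holds with pure privacy and $O(k)$ bits simultaneously. The logarithm can be omitted if $X$ has enough symmetries. For $1\le p\le\infty$, with constants depending on $s$,*
$$c^*(\ell_p^d)=\Theta\big(d^{\max\{1/2,\,1/p\}}\big),\qquad c^*(\mathsf S_p^n)=\Theta\big(n^{\max\{1,\,1/2+1/p\}}\big),$$
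*where $\mathsf S_p^n$ is the Schatten class of $n\times n$ matrices.*

*Proof.* The lower bounds are Theorem 5.1 and Proposition 5.6. By Definition 2.3 there is a $(1,21\,\mathsf{SEP}(X),1/20)$-partition, so Lemma 2.5 gives the upper bound. The separation moduli of the two examples are computed in [11, 23] and [16]. ∎

In particular, $\ell_\infty^d$ has constant cost at some $c=O(\sqrt d)$. At that factor, the deterministic partitions of [10] need $\log\kappa=\Omega(\sqrt d)$ by Theorem 4.6 there.

## 6 Optimality and Open Problems

### 6.1 The dependence on the cost

**Proposition 6.1.** *For $c\ge2$, every $d$-dimensional norm has a partition scheme of cost $O(1+d/c)$. The optimal cost over all representations is $\Theta(1+d/c)$ in $\ell_1^d$ and $\Theta(1+d/c^2)$ in $\ell_2^d$.*

*Proof.* Use Lemmas 5.4(b) and 2.5 with $D=c-1$. The density proportional to $e^{-4d\|z\|/D}$ has mean norm $D/4$ and $J\le4d/D$. In $\ell_2^d$, the Gaussian with covariance $D^2I/(16d)$ has $J\le1+16d/D^2$.

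For $\ell_1^d$, the lower bound is Lemma 5.2 applied to the standard basis, since the unit ball has volume $2^d/d!$. For $\ell_2^d$ it is Theorem 5.7. ∎

Since $\mathsf{SEP}(\ell_1^d)=\Theta(d)$, the product $cs$ in Theorem 5.1(a) is optimal for all $2\le c\le d$. The Euclidean case shows that Theorem 5.7 is tight up to constants.

The radius $r/s$ in Theorem 4.1 is also of the right order. If it could be multiplied by a function of $s$ tending to infinity, every graph of bounded degree would have Property A. This is false; see [13].

### 6.2 Further directions

**The remaining losses.** We do not know whether the logarithms in Theorem 5.1 are needed, or whether $s^2$ can be replaced by $s$ in part (b).

**Small sets.** Our converses assume a cost independent of $k$, as the constructions of [10] provide. Lemma 5.2 uses sets of size up to $625(4000s)^d$, and Section 1.1 shows that some such assumption is needed. The optimal cost for a general norm as a function of $k$ is open.

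**Efficiency.** The partitions are obtained by duality and use public randomness that is not counted in their size. We give no bound on the time needed to locate or list cells.

## 7 Conclusion

A representation that is private, or short, for sets of every size forces short random steps to have many large eigenvalues. In normed spaces and in spaces of bounded geometry, these eigenvalues yield random partitions. The possibility of constant cost is therefore governed by the separation modulus in the first case, up to polylogarithmic factors, and by Property A in the second.

## A Deferred Proofs

*Proof of Lemma 2.5.* We apply randomized response to a hash table, as in [1]. Put $p=1/(100\kappa)$ and $m=\lceil k/p\rceil$. Hash the cells publicly, independently and uniformly into $m$ positions. Set a position to $1$ if an occupied cell maps to it, and then flip every bit independently with probability $p$. If the result has more than $300k$ ones, replace it by the zero table. A query is accepted if some probed cell maps to a $1$.

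*Privacy.* Neighboring sets differ in at most one position before the flips. For every value of the public coins, the likelihood ratio is therefore at most $(1-p)/p\le100\kappa$. The replacement is post-processing.

*Space.* Since $m\le101\kappa k$, there are $\exp(O(k\log2\kappa))$ tables with at most $300k$ ones.

*Completeness.* The expected number of ones is at most $k+pm\le3k$, so the replacement occurs with probability at most $1/100$. A near query is thus rejected with probability at most $1/20+p+1/100<1/10$.

*Soundness.* For a far query, no probed cell is occupied. Each probe reads a $1$ with probability at most $k/m+p\le2p$. The query is therefore accepted with probability at most $2p\kappa<1/10$. ∎

*Proof of Lemma 2.6.* In both cases winners exist for all points almost surely: each $x$ has a Poisson point with $\xi_x(z)>0$, and only finitely many ratios $\tau/\xi_x(z)$ lie below any given level.

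A Poisson point at $(z,\tau)$ wins for $x$ if the region $\{(z',\tau'):\tau'/\xi_x(z')<\tau/\xi_x(z)\}$ is empty. This region has measure $\tau/\xi_x(z)$. By the Mecke formula, the winner has density $e^{-\tau/\xi_x(z)}$, which gives the first claim.

Let $a=\min(\xi_x,\xi_y)$ and $b=\max(\xi_x,\xi_y)$. A point $(z,\tau)$ wins for both $x$ and $y$ if no other point satisfies $\tau'/b(z')\le\tau/a(z)$. This has probability $\exp(-\tau\int b\,d\nu/a(z))$. Integrating over $(z,\tau)$, the winners agree with probability at least
$$\frac{\int a\,d\nu}{\int b\,d\nu}\ge1-\|\xi_x-\xi_y\|_1 .\qquad∎$$
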